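\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\Sol}{\mathcal S}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\wn}[1]{\|#1\|_{\mathbf w}}

\title{A short proof of the error bound for best-response algorithms in mixed-integer Nash equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Fabiani and Sagratella on best-response methods for mixed-integer Nash equilibrium problems with a contractive relaxation. The proof inspects a single iterate, the one whose exponentially weighted error is largest. This gives one inequality that contains the entry time into the error region, the permanence in it, and the bound on cluster points, with the original constants or better ones. The same argument covers the continuous and the inexact methods. An example shows that an off-by-one in the printed update condition has to be corrected.
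\end{abstract}

\section{Introduction}

When some decisions in a non-cooperative game must be integer, best-response (BR) iterations can cycle even though the BR map of the relaxed game is a contraction. Fabiani and Sagratella \cite[Theorem~1]{FS} showed that the iterates of such a mixed-integer Nash equilibrium problem (MI-NEP) nevertheless come within an explicit distance of every equilibrium after an explicit number of iterations, and then stay there. The earlier and related work can be grouped as follows.
\begin{itemize}
\item \emph{BR methods under contraction.} Asynchronous schemes are studied in \cite{SFPP} for continuous games and, with inexact responses, in \cite{LSPS} for stochastic games. Non-divergence for convex-quadratic games on lattices is treated in \cite{San}.
\item \emph{Asynchronous fixed-point iterations.} The classical theory for block-maximum norms is in \cite{BT}. Persistent errors are considered in \cite{SME,BD}. In particular, \cite[Theorem~2]{BD} obtains an asymptotic error bound from a delayed scalar inequality and a separate lemma on such inequalities.
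\item \emph{Inequalities with delays.} Decay estimates of Halanay and Razumikhin type can be found in \cite{LIF,FJ,CKPW}. Maxima of exponentially weighted errors over a finite horizon, an idea that goes back to Bielecki's norm, are the main tool of \cite[Section~3.1]{NOS}.
\end{itemize}

The only proof of the theorem that we know of is the original one. It consists of three arguments: a descent estimate outside the error region, an invariance estimate inside it, and a further recursion for the cluster points. Our contributions are the following.
\begin{itemize}
\item We replace the three arguments by one extremal choice, which uses no auxiliary result and removes a factor $\gamma>1$ from the finite-time bound (Theorem~\ref{th:main}).
\item We obtain the other error bounds of \cite{FS} by changing one constant (Section~\ref{sec:variants}).
\item We show that the iteration count fails if the update condition is read as the formula printed in \cite{FS} rather than as the sentence stating it. We give the valid statement under both readings (Section~\ref{sec:window}).
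\end{itemize}
The ingredients are known. The triangle inequality that opens our proof is from \cite{FS}, tracing a component back to its last update is standard \cite{BT}, and the weighted maximum is borrowed from the works above. What we add is the observation that, when the weight is the parameter $\gamma$ of the theorem, they give the whole statement at once.

\section{Problem definition and main assumptions}

We adopt the setting of \cite{FS}. Given the strategies $\x^{-\nu}$ of the others, each player $\nu\in\I\triangleq\{1,\dots,N\}$ solves
\[
\min_{x^\nu}\ \theta_\nu(x^\nu,\x^{-\nu})\quad\text{s.t.}\quad
x^\nu\in\Omega_\nu\triangleq\{x^\nu\in X_\nu\mid x^\nu_1,\dots,x^\nu_{i_\nu}\in\Z\}.
\]
Here $X_\nu\subseteq\R^{n_\nu}$ is closed and convex, $0\le i_\nu\le n_\nu$, $\Omega_\nu\neq\emptyset$, and $\theta_\nu$ is continuously differentiable and convex in $x^\nu$. The products $X\triangleq\prod_\nu X_\nu$ and $\Omega\triangleq\prod_\nu\Omega_\nu$ are closed and may be unbounded.

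Let $R_\nu(\x^{-\nu})$ be the set of minimizers over $\Omega_\nu$, assumed nonempty. Let $T_\nu(\x^{-\nu})$ be the minimizer over $X_\nu$, assumed to exist and to be unique, and write $T(\x)\triangleq(T_\nu(\x^{-\nu}))_{\nu\in\I}$. The set of equilibria, possibly empty, is
\[
\Sol\triangleq\{\x\in\Omega\mid x^\nu\in R_\nu(\x^{-\nu})\ \text{for all }\nu\in\I\}.
\]
Given a norm $\|\cdot\|$ on each block and weights $w_\nu>0$, we set $\wn{\x}\triangleq\max_{\nu\in\I}w_\nu\|x^\nu\|$.

\begin{assumption}\label{as:1}
For some $\alpha\in[0,1)$, we have $\wn{T(\z)-T(\y)}\le\alpha\wn{\z-\y}$ whenever $\z,\y\in X$.
\end{assumption}

\begin{assumption}\label{as:2}
For some $\beta>0$, we have $\|\widehat x^\nu-T_\nu(\z^{-\nu})\|\le\beta\sqrt{i_\nu}$ whenever $\nu\in\I$, $\z\in\Omega$ and $\widehat x^\nu\in R_\nu(\z^{-\nu})$.
\end{assumption}

For $\gamma\in(1,1/\alpha)$, where $1/0\triangleq+\infty$, we abbreviate
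\[
c\triangleq2\beta\max_{\nu\in\I}w_\nu\sqrt{i_\nu},\qquad
\rho_\gamma\triangleq\frac{c}{1-\gamma\alpha}.
\]

\section{Best-response methods}

The following scheme includes the Jacobi and the Gauss--Seidel methods.

\begin{algorithm}\label{alg}
Start from $\x^0\in\Omega$. At iteration $k=0,1,\dots$, select $\J^k\subseteq\I$. Take any $x^{k+1,\nu}\in R_\nu(\x^{k,-\nu})$ for $\nu\in\J^k$, and keep $x^{k+1,\nu}=x^{k,\nu}$ for $\nu\notin\J^k$.
\end{algorithm}

Every player is required to be selected at least once every $h$ iterations, for some integer $h\ge1$:
\begin{equation}\label{eq:window}
\J^k\cup\dots\cup\J^{k+h-1}=\I\qquad\text{for all }k\ge0.
\end{equation}
Items (i)--(iii) below are those of \cite[Theorem~1]{FS}. See Section~\ref{sec:window} for the indexing in \eqref{eq:window}.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $\max_\nu i_\nu>0$, and let $\{\x^k\}$ be generated by Algorithm~\ref{alg} under \eqref{eq:window}. For all $\gamma\in(1,1/\alpha)$, $\x^*\in\Sol$ and $k\ge0$,
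\begin{equation}\label{eq:main}
\wn{\x^k-\x^*}\le\max\bigl\{\gamma^{-\lfloor k/h\rfloor}\wn{\x^0-\x^*},\ \rho_\gamma\bigr\}.
\end{equation}
When $\Sol\ne\emptyset$, put $D\triangleq\max_{\z^*\in\Sol}\wn{\x^0-\z^*}$ and
$\overline k_\gamma\triangleq h\bigl\lceil\log_\gamma\max\{D/\rho_\gamma,\gamma\}\bigr\rceil$. Then:
\begin{enumerate}
\item[(i)] For all $\gamma\in(1,1/\alpha)$ and $\x^*\in\Sol$, some $k\le\overline k_\gamma$ satisfies $\wn{\x^k-\x^*}<\gamma\rho_\gamma$.
\item[(ii)] The same inequality holds for every $k\ge\overline k_\gamma$.
\item[(iii)] If $\Omega$ is bounded or $\Sol\neq\emptyset$, then $\{\x^k\}$ has a cluster point. Each cluster point $\widetilde\x$ lies in $\Omega$ and satisfies $\wn{\widetilde\x-\x^*}\le c/(1-\alpha)$ for all $\x^*\in\Sol$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\gamma$, $\x^*$ and $k$, and write $e_t\triangleq\wn{\x^t-\x^*}$. For $\z\in\Omega$ and $\widehat x^\nu\in R_\nu(\z^{-\nu})$, the two assumptions and $x^{*,\nu}\in R_\nu(\x^{*,-\nu})$ give
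\begin{equation}\label{eq:step}
\begin{aligned}
w_\nu\|\widehat x^\nu-x^{*,\nu}\|
&\le w_\nu\|\widehat x^\nu-T_\nu(\z^{-\nu})\|
+w_\nu\|T_\nu(\z^{-\nu})-T_\nu(\x^{*,-\nu})\|\\
&\qquad+w_\nu\|T_\nu(\x^{*,-\nu})-x^{*,\nu}\|
\ \le\ \alpha\wn{\z-\x^*}+c.
\end{aligned}
\end{equation}

Choose $t\in\{0,\dots,k\}$ maximizing $\gamma^{\lfloor t/h\rfloor}e_t$, and a player $\nu$ with $e_t=w_\nu\|x^{t,\nu}-x^{*,\nu}\|$.

If $\nu$ was not selected before iteration $t$, then $t<h$ by \eqref{eq:window}, and $x^{t,\nu}=x^{0,\nu}$. Hence $\gamma^{\lfloor k/h\rfloor}e_k\le e_t\le e_0$.

Otherwise, let $s<t$ be the last iteration that selected $\nu$, so that $x^{t,\nu}\in R_\nu(\x^{s,-\nu})$. By \eqref{eq:window} we have $s\ge t-h$, so the choice of $t$ gives $e_s\le\gamma e_t$. Now \eqref{eq:step} yields
\[
e_t\le\alpha e_s+c\le\gamma\alpha\,e_t+c,
\]
and therefore $e_t\le\rho_\gamma$. Since $t\le k$, the choice of $t$ also gives $e_k\le e_t$. This proves \eqref{eq:main}.

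(i), (ii) If $k\ge\overline k_\gamma$, then $\gamma^{\lfloor k/h\rfloor}\ge D/\rho_\gamma\ge e_0/\rho_\gamma$, so \eqref{eq:main} gives $e_k\le\rho_\gamma<\gamma\rho_\gamma$.

(iii) The sequence lies in the closed set $\Omega$, and it is bounded because $\Omega$ is or by \eqref{eq:main}. So it has cluster points, all in $\Omega$. By \eqref{eq:main}, each of them is within $\rho_\gamma$ of $\x^*$ for every $\gamma\in(1,1/\alpha)$. Let $\gamma\downarrow1$.
\end{proof}

The maximum defining $D$ exists because $\Sol$ is compact. Indeed, $\Sol$ is closed by continuity of the costs, and \eqref{eq:step} with $\z\in\Sol$ and $\widehat x^\nu=z^\nu$ gives $\wn{\z-\x^*}\le c/(1-\alpha)$.

The proof also explains the constants: looking back by at most $h$ iterations from the extremal iterate costs a factor $\gamma$, which turns $1-\alpha$ into $1-\gamma\alpha$. By comparison, a proof assembled from results on delayed inequalities has to derive such an inequality, solve it, and then convert the solution into the count $\overline k_\gamma$. The conversion is not automatic. For instance, the customary estimate $e_k\le\alpha^{\lfloor k/h\rfloor}e_0+c/(1-\alpha)$ is too weak: for $e_0=D=\gamma\rho_\gamma$ and $k=\overline k_\gamma=h$, its right-hand side exceeds $\gamma\rho_\gamma$ if $\alpha>0$ and $\gamma$ is close to $1$.

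\subsection{About continuous and inexact responses}\label{sec:variants}

By Banach's theorem, $T$ has a unique fixed point $\overline\x\in X$, which is the equilibrium of the relaxed game. We call \emph{continuous method} the variant of Algorithm~\ref{alg} that starts in $X$ and uses $T_\nu$ in place of $R_\nu$.

\begin{proposition}\label{pr:variants}
Let Assumptions~\ref{as:1} and~\ref{as:2} and condition \eqref{eq:window} hold. Inequality \eqref{eq:main} remains valid, with $\x^*$ replaced by $\y$ and $c$ by $c'$, in each of these cases:
\begin{enumerate}
\item[(a)] the continuous method, $\y=\overline\x$ and $c'=0$ (Assumption~\ref{as:2} is not needed here);
\item[(b)] the continuous method, $\y\in\Sol$ and $c'=c/2$;
\item[(c)] Algorithm~\ref{alg}, $\y=\overline\x$ and $c'=c/2$;
\item[(d)] Algorithm~\ref{alg} with each BR replaced by a point of $\Omega_\nu$ within distance $\varepsilon$ of it, $\y\in\Sol$ and $c'=\max_\nu w_\nu(2\beta\sqrt{i_\nu}+\varepsilon)$.
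\end{enumerate}
\end{proposition}

\begin{proof}
Consider the three terms in \eqref{eq:step}, with $\y$ in place of $\x^*$. The first vanishes for the continuous method, and the third vanishes for $\y=\overline\x$. In case (d), the first grows by at most $w_\nu\varepsilon$. Thus \eqref{eq:step} holds with $c'$ for every update, and the rest of the proof of \eqref{eq:main} is unchanged.
\end{proof}

Letting $\gamma\uparrow1/\alpha$ in (a) gives $\wn{\x^k-\overline\x}\le\alpha^{\lfloor k/h\rfloor}\wn{\x^0-\overline\x}$, with $0^0=1$. This is the convergence estimate of \cite[Theorem~2]{FS}. In cases (b), (c) and (d), the last two paragraphs of the proof of Theorem~\ref{th:main} give the bounds of Theorem~3, Theorem~4 and Section~3.3 of \cite{FS}, respectively.

\section{Discussion on the update condition}\label{sec:window}

In \cite{FS}, the update condition is first stated in words, as one BR per player every $h$ iterations. This is \eqref{eq:window}. It is also what the original proof uses when it compares $\x^{k+h}$ with $\x^k$. The accompanying formula, however, is $\nu\in\bigcup_{t=k}^{k+h}\J^t$, which involves $h+1$ iterations.

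Under that formula, Theorem~\ref{th:main} applies with $h+1$ in place of $h$. Item (iii) is then unchanged, while (i) and (ii) hold with the prefactor $h+1$ in $\overline k_\gamma$. The next example shows that they can fail with the prefactor $h$.

\begin{example}
Take three players with $X_\nu=\R$, $i_\nu=w_\nu=1$, and
\[
\theta_1=(x^1-x^2/2)^2,\qquad\theta_2=(x^2-x^1/2)^2,\qquad\theta_3=(x^3)^2,
\]
where the inner superscripts label the players. Then $T(\x)=(x^2/2,\,x^1/2,\,0)$, and the BRs are the nearest integers. The assumptions hold with $\alpha=\beta=1/2$, so $c=1$.

An integer point is an equilibrium exactly when $|x^1-x^2/2|\le1/2$, $|x^2-x^1/2|\le1/2$ and $x^3=0$. The two inequalities imply $|x^1-x^2|\le2/3$, hence $x^1=x^2$. It follows that $\Sol=\{(a,a,0)\mid a=-1,0,1\}$.

Let $\J^k=\{3\}$ for even $k$ and $\J^k=\{1,2\}$ for odd $k$. The printed formula holds with $h=1$. Take $\gamma=3/2$ and $\x^0=(12,12,0)$. Then $\rho_\gamma=4$, $D=13$, and the count with prefactor $1$ is $\lceil\log_{3/2}(13/4)\rceil=3$. The first iterates are
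\[
\x^0=\x^1=(12,12,0),\qquad\x^2=\x^3=(6,6,0).
\]
Their distances from $\x^*=(-1,-1,0)$ are $13,13,7,7$, all larger than $\gamma\rho_\gamma=6$.

The same game attains the bound in (iii). The algorithm may stay forever at the equilibrium $(1,1,0)$, whose distance from $\x^*$ is $2=c/(1-\alpha)$.
\end{example}

\section{Conclusion}

The error bounds of \cite{FS} all follow from one triangle inequality, applied at the iterate with the largest weighted error. The argument keeps the original iteration count, with $h$ denoting the length of the update window, and it reduces the finite-time radius from $\gamma c/(1-\gamma\alpha)$ to $c/(1-\gamma\alpha)$.

\end{document}
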